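# A Short Proof of Strong Convergence of a Parallel Algorithm for Generalized Multiple-set Split Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Nghia proposed a self-adaptive viscosity algorithm for consistent split feasibility problems with finitely many closed convex constraints in real Hilbert spaces, and proved that it converges strongly. We give a short proof of their theorem under their hypotheses. The idea is to subtract a multiple of the fourth power of the largest constraint violation from the squared distance to the solution. The resulting quantity satisfies a linear recursive inequality at every sufficiently large index. No subsequences, weak limits, estimates of the difference of consecutive iterates or auxiliary lemmas on real sequences are needed. The only results quoted are the basic properties of metric projections and Banach's contraction principle.

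*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25.

*Key words and phrases.* split feasibility, viscosity approximation, self-adaptive step size, Lyapunov function.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2^1,\dots,\mathcal H_2^N$ be real Hilbert spaces. Given bounded linear operators $\mathcal A_j\colon\mathcal H_1\to\mathcal H_2^j$ and closed convex sets $\mathcal C_i\subset\mathcal H_1$, $\mathcal Q_j^k\subset\mathcal H_2^j$, the generalized multiple-set split feasibility problem is to

$$
\text{find } x\in\Omega:=\Big(\bigcap_{i=1}^M\mathcal C_i\Big)\cap\Big(\bigcap_{j=1}^N\bigcap_{k=1}^L\mathcal A_j^{-1}(\mathcal Q_j^k)\Big). \tag{GSFP}
$$

When $\Omega\ne\emptyset$, a contraction $\mathcal F$ of $\mathcal H_1$ singles out one solution through the variational inequality

$$
x^*\in\Omega,\qquad \langle \mathcal Fx^*-x^*,\,x-x^*\rangle\le0\quad\text{for all }x\in\Omega. \tag{VIP}
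$$

**Special cases.** (a) The choice $N=1$ gives the multiple-set split feasibility problem (MSFP) of Censor et al. [6].

(b) The choice $M=L=1$ gives the problem with multiple output sets (SMOS) of Reich et al. [10].

(c) The choice $M=N=L=1$ gives the split feasibility problem (SFP) of Censor and Elfving [5].

The algorithm of Thuy and Nghia [12] takes an adaptive step towards a most violated constraint, followed by a viscosity step in the sense of Moudafi [9]. Their main result [12, Theorem 3.5] is that, if $\Omega\neq\emptyset$ and the parameters satisfy (C1) and (C2) below, the iterates $x^n$ converge strongly to $x^*$.

Proofs of such theorems start from estimates of the type

$$
\|x^{n+1}-x^*\|^2\le(1-\beta_n)\|x^n-x^*\|^2-\kappa\,\Xi(x^n)^4+2\alpha_n\langle\mathcal Fx^*-x^*,x^{n+1}-x^*\rangle. \tag{1.1}
$$

Here $\Xi$ measures infeasibility, $\alpha_n$ is the viscosity parameter, and $\beta_n$ is a fixed multiple of $\alpha_n$. The difficulty is the last term. We know of three ways in which it has been handled.

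1. The proof in [12] distinguishes whether or not $\|x^n-x^*\|$ is eventually monotone. It uses the lemma of Xu [13] in one case, that of Maingé [8] in the other, and the demiclosedness principle in both.

2. The lemmas of Saejung and Yotkaew [11] and of He and Yang [7] shorten such proofs by moving the selection of suitable indices into a statement on real sequences. Barros et al. [3, Lemma 3.1 and Theorem 3.3] recently used a lemma of this kind for Halpern's iteration in finite dimensions, with a descent condition expressed through the largest violation. There are also general theorems for sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka [1], which contain the entire limit argument.

3. One can write the last two terms of (1.1) as $\alpha_n\sigma_n$, prove that $\limsup\sigma_n$ is finite, study a subsequence attaining it, and apply Xu's lemma. We recall this device from work of Yao and coauthors on self-adaptive methods; compare [14].

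Applied to (1.1), each route must find indices along which $\Xi(x^n)\to0$, show that $x^{n+1}-x^n\to0$ along them, examine weak cluster points, and return to the full sequence.

Our proof avoids these steps. We pair the inner product at $x^{n+1}$ with the negative term of the *next* iteration, which is evaluated at the same point. This amounts to following

$$
V(x)=\|x-x^*\|^2-\kappa\,\Xi(x)^4
$$

in place of the squared distance. A pointwise inequality on a ball then gives, for every $\varepsilon>0$ and all large $n$,

$$
V(x^{n+1})-\varepsilon\le(1-\beta_n)\big(V(x^n)-\varepsilon\big),
$$

and iterating this proves the theorem.

The one-step estimates below are the standard ones, as in [12, Proposition 3.4]. Absorbing a linear term into a penalty is also a familiar idea; see Attouch, Czarnecki and Peypouquet [2]. What we contribute is the use of $V$, which we have not seen in this role, and the resulting proof.

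Section 2 recalls the facts on projections. Section 3 states the algorithm and proves the theorem, and Section 4 treats the special cases.

## 2. Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The metric projection $P_Dx$ is characterized among the points of $D$ by

$$
\langle x-P_Dx,\,z-P_Dx\rangle\le0\quad\text{for all }z\in D. \tag{2.1}
$$

The mapping $P_D$ is nonexpansive, and $\operatorname{dist}(x,D)=\|x-P_Dx\|$ is a convex, $1$-Lipschitz function of $x$; see [4].

The following fact is classical. We include its proof, which uses only (2.1) and completeness.

**Lemma 2.1.** *Let $K\subset\mathcal H$ be bounded, closed and convex, and let $f\colon\mathcal H\to\mathbb R$ be continuous and convex. If $f>0$ on $K$, then $f\ge\delta$ on $K$ for some $\delta>0$.*

*Proof.* Otherwise the nested closed convex sets $K_m=\{x\in K\mid f(x)\le1/m\}$ are all nonempty. Put $z_m=P_{K_m}0$. For $l\ge m$, (2.1) gives $\|z_l-z_m\|^2\le\|z_l\|^2-\|z_m\|^2$. Thus the bounded sequence $\{\|z_m\|^2\}$ is nondecreasing, and $\{z_m\}$ is a Cauchy sequence. Its limit $z\in K$ satisfies $f(z)\le0$, a contradiction. □

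## 3. Algorithm and convergence

The hypotheses are those of [12].

**Assumption 3.1.**

(A1) *The operators $\mathcal A_j$ are linear and bounded, and the sets $\mathcal C_i$ and $\mathcal Q_j^k$ are closed and convex.*

(A2) *$\mathcal F\colon\mathcal H_1\to\mathcal H_1$ is Lipschitz continuous with a constant $\tau\in[0,1)$.*

(A3) *$\Omega\ne\emptyset$.*

Every constraint has the form $\mathcal Bx\in D$, where $(\mathcal B,D)$ belongs to the finite family $\mathcal P$ of all pairs $(I,\mathcal C_i)$ and $(\mathcal A_j,\mathcal Q_j^k)$. Set

$$
\Xi(x)=\max_{(\mathcal B,D)\in\mathcal P}\operatorname{dist}(\mathcal Bx,D),\qquad \Lambda=\max_{(\mathcal B,D)\in\mathcal P}\|\mathcal B\|.
$$

The function $\Xi$ is nonnegative, convex and $\Lambda$-Lipschitz, and its zero set is $\Omega$. In particular, $\Omega$ is closed and convex. By (2.1), the solutions of (VIP) are the fixed points of the contraction $P_\Omega\mathcal F$. Hence (VIP) has exactly one solution $x^*$.

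**Algorithm 3.2** ([12, Algorithm 3.2]).

**Step 0.** Take $x^0\in\mathcal H_1$, set $n=0$, and fix parameters with

$$
\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty, \tag{C1}
$$

$$
0<a\le\rho_n\le b<1,\qquad 0<c\le a_n\le d<\infty. \tag{C2}
$$

**Step 1.** Pick $(\mathcal B_n,D_n)\in\mathcal P$ such that $r^n:=\mathcal B_nx^n-P_{D_n}\mathcal B_nx^n$ has the largest possible norm, that is, $\|r^n\|=\Xi(x^n)$.

**Step 2.** Put

$$
u^n=x^n-\gamma_n\mathcal B_n^*r^n,\qquad\text{where}\quad \gamma_n=\rho_n\frac{\|r^n\|^2}{\|\mathcal B_n^*r^n\|^2+a_n}.
$$

**Step 3.** Put $x^{n+1}=\alpha_n\mathcal Fx^n+(1-\alpha_n)u^n$, increase $n$ by one, and return to Step 1.

*Remark 3.3.* Our Step 1 combines Steps 1–3 of [12], where ties are resolved in favor of the sets $\mathcal C_i$. Here they may be resolved in any way.

Throughout the proofs we write

$$
w=\mathcal Fx^*-x^*,\qquad \beta_n=(1-\tau)\alpha_n\in(0,1),\qquad y^n=x^{n+1}-x^*-\alpha_nw.
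$$

Since $\alpha_n\to0$, it is enough to prove that $y^n\to0$.

**Proposition 3.4.** *Under Assumption 3.1, the iterates of Algorithm 3.2 have the following properties.*

(i) *$\|x^n-x^*\|\le R:=\max\{\|x^0-x^*\|,\ \|w\|/(1-\tau)\}$ for all $n$.*

(ii) *There is $\kappa>0$ such that the function $V(x):=\|x-x^*\|^2-\kappa\,\Xi(x)^4$ satisfies*

$$
\|y^n\|^2\le(1-\beta_n)V(x^n)\quad\text{for all }n. \tag{3.1}
$$

*Proof.* Since $\mathcal B_nx^*\in D_n$, (2.1) gives

$$
\langle x^n-x^*,\mathcal B_n^*r^n\rangle=\|r^n\|^2+\langle P_{D_n}\mathcal B_nx^n-\mathcal B_nx^*,r^n\rangle\ge\|r^n\|^2 .
$$

Also $\gamma_n\|\mathcal B_n^*r^n\|^2\le\|r^n\|^2$. Expanding the square, we therefore get

$$
\|u^n-x^*\|^2\le\|x^n-x^*\|^2-\gamma_n\|r^n\|^2. \tag{3.2}
$$

Moreover, Step 3 reads

$$
y^n=\alpha_n(\mathcal Fx^n-\mathcal Fx^*)+(1-\alpha_n)(u^n-x^*). \tag{3.3}
$$

(i) By (3.2), (3.3) and (A2),

$$
\|x^{n+1}-x^*\|\le\|y^n\|+\alpha_n\|w\|\le(1-\beta_n)\|x^n-x^*\|+\beta_nR,
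$$

and (i) follows by induction.

(ii) By (i), $\|\mathcal B_n^*r^n\|\le\Lambda\,\Xi(x^n)\le\Lambda^2R$. Hence

$$
(1-\alpha_n)\gamma_n\|r^n\|^2\ge\kappa\,\Xi(x^n)^4,\qquad\text{where}\quad\kappa:=\frac{a\inf_k(1-\alpha_k)}{\Lambda^4R^2+d},
$$

and $\kappa>0$ by (C1) and (C2). Applying the convexity of $\|\cdot\|^2$ to (3.3), and using (3.2) and $\tau^2\le\tau$, we obtain

$$
\|y^n\|^2\le(1-\beta_n)\|x^n-x^*\|^2-\kappa\,\Xi(x^n)^4\le(1-\beta_n)V(x^n).\qquad\square
$$

**Theorem 3.5** ([12, Theorem 3.5]). *Under Assumption 3.1, every sequence produced by Algorithm 3.2 converges in norm to the unique solution $x^*$ of* (VIP).

*Proof.* Fix $\varepsilon>0$. By (VIP), the bounded closed convex set

$$
K=\{x\in\mathcal H_1\mid \|x-x^*\|\le R,\ \ 2\langle w,x-x^*\rangle\ge(1-\tau)\varepsilon\}
$$

does not meet $\Omega$. By Lemma 2.1, there is $\delta>0$ with $\Xi\ge\delta$ on $K$. Choose $m$ such that $2\alpha_n\|w\|R\le\kappa\delta^4$ for all $n\ge m$. Then

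$$
2\alpha_n\langle w,x-x^*\rangle\le\kappa\,\Xi(x)^4+\varepsilon\beta_n\qquad\text{whenever } \|x-x^*\|\le R,\ n\ge m, \tag{3.4}
$$

because the first term on the right bounds the left side on $K$, and the second bounds it off $K$.

Taking $x=x^{n+1}$ in (3.4) and using (3.1), we find for $n\ge m$ that

$$
V(x^{n+1})-\varepsilon\beta_n\le\|x^{n+1}-x^*\|^2-2\alpha_n\langle w,x^{n+1}-x^*\rangle\le\|y^n\|^2\le(1-\beta_n)V(x^n).
$$

Therefore

$$
V(x^{n+1})-\varepsilon\le(1-\beta_n)\big(V(x^n)-\varepsilon\big)\le\dots\le\big(V(x^m)-\varepsilon\big)\prod_{k=m}^n(1-\beta_k).
$$

The product tends to $0$ because $\sum_k\beta_k=\infty$. As $\varepsilon$ was arbitrary, $\limsup_n V(x^n)\le0$. Now (3.1) gives $y^n\to0$, and so $x^{n+1}-x^*=y^n+\alpha_nw\to0$. □

## 4. Corollaries

Specializing the family $\mathcal P$ recovers [12, Corollaries 4.2, 4.4 and 4.5].

**Corollary 4.1.** *Let Assumption 3.1 hold with $N=1$, respectively with $M=L=1$. Then the iterates of Algorithm 3.2 converge strongly to the unique solution of* (VIP) *over the solution set of* (MSFP), *respectively of* (SMOS).

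**Corollary 4.2.** *Let* (A1) *and* (A3) *hold, and take $\mathcal F=0$. Then the iterates of Algorithm 3.2 converge strongly to the point of least norm in $\Omega$. For $M=N=L=1$, this is the minimum-norm solution of* (SFP).

*Proof.* Both statements are instances of Theorem 3.5. For $\mathcal F=0$ we have $x^*=P_\Omega0$. □

*Remark 4.3.* From (C2) the proof uses only $0<a\le\rho_n\le1$ and $0<a_n\le d$. The theorem and its corollaries therefore hold under these slightly weaker conditions. The constants $\Lambda$, $R$ and $\kappa$ occur only in the analysis, so the algorithm still needs no operator norms.

## 5. Conclusion

We have proved the theorem of Thuy and Nghia under its original hypotheses from two inequalities: the one-step estimate (3.1) and the pointwise bound (3.4). Together they give a linear recursive inequality for $V(x^n)$ at all large indices. This replaces the analysis of monotone and nonmonotone behavior, the proof of asymptotic regularity, the demiclosedness principle, and the lemmas of Xu and Maingé and their later variants.
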